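\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hw}{\widehat w}
\newcommand{\hu}{\widehat u}

\begin{document}

\title{Smoothing for $\ell^1$ Support Vector Machines Takes a Bounded Number of Newton Steps at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emirahmetoglu, Hajewski, Oliveira and Stewart train an $\ell^1$-penalized support vector machine by applying guarded Newton steps to a smoothed hinge loss while the smoothing parameter $\alpha$ decreases geometrically. For $N$ random data points, their analysis gives $\cO(1+\log\log(1/\alpha))$ steps per value of $\alpha$. It leaves out the bands $\alpha=\Theta(1)$ and $\alpha=\Theta(1/N)$, and the $\ell^1$ term. We add one check to their stopping test, treat the $\ell^1$ term by proximal steps, and prove a constant bound for all $\alpha$ simultaneously. The largest number of Newton steps, and of passes over the data, spent on any value of $\alpha$ has expectation $\cO((\kappa/\lambda)^3)$. Here $\lambda>0$ is the $\ell^2$ weight, and $\kappa$ bounds the density of the logarithm of the length of a data vector given its direction. The hidden constant does not depend on $N$, the dimension, or the $\ell^1$ weight. The labels and directions may be adversarial, and no non-degeneracy is assumed.
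\end{abstract}

\noindent\textbf{AMS classification.} Primary: 65K05. Secondary: 49M15.

\section{Introduction}

When a dataset is large, the cost of training is governed by how often the data must be read. A Newton method is then attractive if its iteration count does not grow with the dataset. We study this question for the $\ell^1$ support vector machine (SVM). Given $x_i\in\R^m$ and $y_i=\pm1$, put $z_i=y_ix_i$ and $u_i(w)=1-z_i^Tw$. The problem is to minimize
\begin{equation}\label{eq:f}
f(w)=\frac1N\sum_{i=1}^N u_i(w)_+ +\Omega(w),\qquad
\Omega(w)=\frac\lambda2\|w\|^2+\mu\|w\|_1,
\end{equation}
where $u_+=\max(0,u)$, $\lambda>0$, $\mu\ge0$, and $\|\cdot\|$ is the Euclidean norm.

Emirahmetoglu, Hajewski, Oliveira and Stewart \cite{EHOS}, extending \cite{HOS}, smooth the hinge at scale $\alpha$. They take Newton steps guarded by a line search until the predicted reduction is small, and then replace $\alpha$ by $\beta\alpha$. We call the work done at one value of $\alpha$ a \emph{stage}. Their analysis takes $\mu=0$ and i.i.d.\ data with a Lipschitz density of bounded support. It gives $\cO(1+\log\log(1/\alpha))$ steps per stage for $1\gg\alpha\gg1/N$, with a single step when $N\alpha$ is large enough. For $\alpha\ll1/N$ they outline an argument for a data-dependent bound, assuming exactly $m$ linearly independent points on the margin and strict complementarity. They ask for a constant bound independent of $N$ and $\alpha$, and leave the two transition bands open.

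We prove such a bound for their method with a strengthened stopping test. Let $T_k$ be the number of passes over the data in stage $k$, including those of the line search. It is at least the number of Newton steps. Our main result, Theorem~\ref{thm:main}, is
\[
\E\Big[\sup_{k\ge0}T_k\Big]\le C\,(\kappa/\lambda)^3,
\]
where $\kappa$ is the density bound of Section~\ref{sec:assume} and $C$ depends only on the parameters of the algorithm.
\begin{itemize}
\item Both bands are covered, and the factor $\log\log(1/\alpha)$ disappears. Accuracy $\alpha_{\min}$ therefore costs $\cO(\log(1/\alpha_{\min}))$ passes in expectation, with no dependence on $N$.
\item The $\ell^1$ penalty is included, and nothing is assumed about the support vectors. The dimension can enter only through $\kappa$.
\item Only the lengths of the data vectors need to be random. The theorem is thus also a smoothed analysis of arbitrary datasets.
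\item For i.i.d.\ data with a Lipschitz density, the single-step behaviour found in \cite{EHOS} holds simultaneously for all $1\gg\alpha\gg1/N$, provided the added check is tight enough.
\end{itemize}

Newton's method with a line search was applied to a smoothed SVM by Lee and Mangasarian \cite{LM}. General interior-point theory gives $\cO(\sqrt N)$ steps per constant-factor gain in accuracy \cite{NN}. A recent path-following smoothing Newton method has the same square-root dependence \cite{DDLZ}. For linear programs, $N$ can be replaced by the rank up to logarithms \cite{LS}. The smoothed analysis in \cite{ST} bounds the accuracy needed for termination, but keeps the square root. First-order smoothing \cite{Nes} avoids the dependence on $N$, at a cost polynomial in the inverse accuracy. Wang, Yang, Chen and Liu \cite{WYCL} show that a few rounds of a smoothed iteration match the statistical efficiency of the SVM, which does not require minimizing \eqref{eq:f} to arbitrary accuracy. We know of no earlier bound for Newton path following on \eqref{eq:f} that is logarithmic in the accuracy and free of both $N$ and $m$.

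Several of our tools are borrowed. The proximal Newton step and its line search are those of \cite{LSS}. Extracting dual variables from a Newton step is standard for barrier methods \cite[Chap.~11]{BV}. Stability under deletion of data points comes from \cite{BE}. Proving a gap by exposing one random coefficient at a time is a familiar device in smoothed analysis \cite{BeV,ST}.

Section~\ref{sec:alg} presents the algorithm and the estimates for one step. Section~\ref{sec:rate} counts the steps, and Section~\ref{sec:conc} discusses what remains open.

\section{Algorithm development}\label{sec:alg}

We assume $\|z_i\|\le1$. Data of radius $R$ are brought to this form by rescaling, which replaces $(\lambda,\mu)$ by $(\lambda/R^2,\mu/R)$. Let $\hw$ minimize $f$, and put $\hu_i=u_i(\hw)$ and
\[
\cE(w)=f(w)-f(\hw)\ \ge\ \frac\lambda2\|w-\hw\|^2,\qquad
\Gamma(a)=\frac1N\sum_{i=1}^N\min\Big\{1,\frac{a^2}{\hu_i^2}\Big\}.
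\]
A term with $\hu_i=0$ equals $1$. Thus $\Gamma(a)$ is a soft count of the fraction of points within $a$ of the optimal margin.

\subsection{Smoothing the hinge loss}

As in \cite{EHOS}, let $\varphi_\alpha(u)=(u+\sigma)/2$ with $\sigma=\sqrt{\alpha^2+u^2}$. Note that $\sigma$ is $1$-Lipschitz in $u$. Direct calculation gives
\begin{gather}
0\le\varphi_\alpha(u)-u_+\le\min\{\alpha/2,\ \alpha^2/(4|u|)\},\label{eq:phi0}\\
\frac{\alpha^2}{4\sigma^2}\le\min\{\varphi_\alpha'(u),1-\varphi_\alpha'(u)\}
=|\varphi_\alpha'(u)-\mathbf 1_{u>0}|\le\frac{\alpha^2}{2\sigma^2},\label{eq:phi1}\\
\varphi_\alpha''(u)=\frac{\alpha^2}{2\sigma^3},\qquad
|\varphi_\alpha'''(u)|\le\frac{3\alpha^2}{2\sigma^4}.\label{eq:phi2}
\end{gather}
Write $\sigma_i(w)=\sqrt{\alpha^2+u_i(w)^2}$ and
\[
\widehat f_\alpha(w)=\frac\lambda2\|w\|^2+\frac1N\sum_i\varphi_\alpha(u_i(w)),\qquad
f_\alpha(w)=\widehat f_\alpha(w)+\mu\|w\|_1 .
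\]
Let $w_\alpha$ minimize $f_\alpha$.

\subsection{Smoothing algorithm}

At a point $w$, let $g$ and $H$ be the gradient and Hessian of $\widehat f_\alpha$, and write $\|v\|_H^2=v^THv$. The Newton direction, its predicted reduction, and its relative length are
\begin{gather*}
d=\arg\min_v\ \big\{g^Tv+\tfrac12\|v\|_H^2+\mu\|w+v\|_1\big\},\\
D=-g^Td-\mu\|w+d\|_1+\mu\|w\|_1,\qquad
\rho=\max_i\frac{|z_i^Td|}{\sigma_i(w)} .
\end{gather*}
Computing $d$ from $g$ and $H$ does not touch the data. For $\mu=0$ we have $d=-H^{-1}g$ and $D=|d^Tg|$, exactly as in \cite{EHOS}. For $\mu>0$ this proximal step replaces their active-set rules. In either case
\begin{equation}\label{eq:opt}
-g-Hd\in\mu\,\partial\|\cdot\|_1(w+d).
\end{equation}

\begin{algorithm}[H]
\caption{Smoothing with a relative-length check}\label{alg}
\begin{algorithmic}[1]
\Require $\alpha_0\ge1$, $\alpha_{\min}\ge0$, $0<\beta<1$, $\eta>0$, $0<c_1\le\frac12$, $0<\rho_0\le\frac12$
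\State $w\gets0$
\For{$k=0,1,2,\ldots$}
 \State $\alpha\gets\alpha_0\beta^k$; compute $d,D,\rho$ at $w$
 \While{$D\ge\eta\alpha$ or $\rho>\rho_0$}
  \State $s\gets$ largest of $1,\frac12,\frac14,\ldots$ with $f_\alpha(w+sd)\le f_\alpha(w)-c_1sD$
  \State $w\gets w+sd$; compute $d,D,\rho$ at $w$ \Comment{guarded step}
 \EndWhile
 \State $w\gets w+d$ \Comment{closing step}
 \State \textbf{if} $\alpha\le\alpha_{\min}$ \textbf{then return} $w$
\EndFor
\end{algorithmic}
\end{algorithm}

One pass gives $f_\alpha(w)$, $g$ and $H$. A second gives $\rho$ and $f_\alpha(w+d)$, and each halving of $s$ costs one more. The \emph{iterates} of a stage are the points at which it computes $d$. From now on, $C$ and $c$ denote positive constants that may change from line to line and depend only on $\beta,\eta,c_1,\rho_0$.

In \cite{EHOS} a stage ends as soon as $D<\eta\alpha$, without a closing step. That test alone does not force convergence. For example, take $m=1$, $\mu=0$, $\lambda=2/N$, $z_1=1$ and all other $z_i=0$. Then $\hw=1/2$, but at $w=1$ we have $D\le9\alpha/(2N)$ for every $\alpha$. The analysis in \cite{EHOS} also uses more than the test supplies: its Lemma~3.6 starts from a gradient of size $\cO(\alpha)$, whereas $D<\eta\alpha$ with a bounded Hessian gives $\cO(\sqrt\alpha)$. The check $\rho\le\rho_0$ certifies the result of every stage.

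\begin{lemma}\label{lem:close}
Suppose $\rho\le1/2$, and put $w^+=w+d$ and $r=\|w^+-\hw\|$. There are $\theta_i\in[0,1]$ with
\begin{equation}\label{eq:dual}
\frac1N\sum_i\theta_iz_i\in\partial\Omega(w^+),\qquad
|\theta_i-\varphi_\alpha'(u_i(w^+))|\le\frac{27\rho^2\alpha^2}{\sigma_i(w^+)^2}.
\end{equation}
Moreover, $\cE(w^+)\le\min\{4\alpha,\ 16\alpha\,\Gamma(r+\alpha)\}$.
\end{lemma}

\begin{proof}
Write $u_i,\sigma_i$ for the values at $w$ and $u_i^+,\sigma_i^+$ for those at $w^+$. Set
\[
\theta_i=\varphi_\alpha'(u_i)+\varphi_\alpha''(u_i)(u_i^+-u_i).
\]
The inclusion in \eqref{eq:dual} is a restatement of \eqref{eq:opt}. The second term of $\theta_i$ has modulus at most $\alpha^2/(4\sigma_i^2)$, so $\theta_i\in[0,1]$ by \eqref{eq:phi1}. Between $u_i$ and $u_i^+$ we have $\sigma_i/2\le\sigma\le3\sigma_i/2$. By \eqref{eq:phi2}, the Taylor remainder is at most $12\rho^2\alpha^2/\sigma_i^2\le27\rho^2\alpha^2/(\sigma_i^+)^2$. This proves \eqref{eq:dual}.

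The function $j_i(u)=u_+-\theta_iu$ is convex and non-negative. The subgradient inequality for $\Omega$ at $w^+$ gives
\[
\cE(w^+)\le\frac1N\sum_i\big[j_i(u_i^+)-j_i(\hu_i)\big].
\]
By \eqref{eq:phi1} and \eqref{eq:dual}, the subgradient $\mathbf 1_{u_i^+>0}-\theta_i$ of $j_i$ at $u_i^+$ has modulus at most $8\alpha^2/(\sigma_i^+)^2$. Each bracket is therefore at most
\[
\frac{8\alpha^2}{(\sigma_i^+)^2}\min\{|u_i^+|,r\}\le4\alpha .
\]
If $|\hu_i|>2r$, it is also at most $32\alpha^2r/\hu_i^2$. In all cases it is at most $16\alpha\min\{1,(r+\alpha)^2/\hu_i^2\}$.
\end{proof}

\subsection{The line search}

Call a guarded step \emph{long} if $\rho>\rho_0$. Put $\bar\rho=\max\{1,\rho\}$ and
\[
P(w)=\min_i\Big\{\lambda\sigma_i(w)^2+\frac{\alpha^2}{2N\sigma_i(w)}\Big\}.
\]
Since $\sigma_i\ge\alpha$, and $a+b\ge a^{1/3}b^{2/3}$ for $a,b\ge0$,
\begin{equation}\label{eq:P}
P(w)\ge\max\Big\{\lambda\alpha^2,\ \frac{\alpha}{2N}(\lambda N\alpha)^{1/3}\Big\}.
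\end{equation}

\begin{lemma}\label{lem:line}
At every point $w$ the following hold.
\begin{enumerate}
\item[(a)] $D\ge\|d\|_H^2\ge\rho^2P(w)$, and $f_\alpha(w)-f_\alpha(v)\le D+\sqrt D\,\|v-w\|_H$ for all $v$.
\item[(b)] A guarded step costs at most $6+\log_2\bar\rho$ passes and lowers $f_\alpha$ by at least $c_1D/(16\bar\rho)$.
\item[(c)] A long step lowers $f_\alpha$ by at least $c\sqrt{DP(w)}$, and by at least $c\bar\rho P(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By convexity and \eqref{eq:opt},
\begin{align*}
f_\alpha(v)&\ge\widehat f_\alpha(w)+g^T(v-w)+\mu\|w+d\|_1-(g+Hd)^T(v-w-d)\\
&=f_\alpha(w)-D+\|d\|_H^2-d^TH(v-w).
\end{align*}
Taking $v=w$ gives $D\ge\|d\|_H^2$. The Cauchy--Schwarz inequality then gives the bound for general $v$. If $i$ attains the maximum defining $\rho$, then
\[
\|d\|_H^2\ge\Big(\lambda+\frac{\alpha^2}{2N\sigma_i^3}\Big)(z_i^Td)^2\ge\rho^2P(w).
\]

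(b) Let $s\le1/(8\bar\rho)$. On the segment from $w$ to $w+sd$, each $\sigma_i$ is at least half its value at $w$, so the Hessian is at most $8H$. Using convexity of the $\ell^1$ norm,
\[
f_\alpha(w+sd)\le f_\alpha(w)-sD+4s^2\|d\|_H^2\le f_\alpha(w)-sD/2 .
\]
The accepted step length is therefore at least $1/(16\bar\rho)$, which gives both claims.

(c) A long step has $\rho\ge\rho_0\bar\rho$. By (a),
$D/\bar\rho\ge\rho_0D/\rho\ge\rho_0\sqrt{DP(w)}\ge\rho_0^2\bar\rho P(w)$.
\end{proof}

\section{Convergence rate}\label{sec:rate}

We use the division of the run into an opening, a midgame and an endgame from \cite{EHOS}, now with no gaps between the phases.
\begin{enumerate}
\item The \emph{opening} estimate holds for every dataset and covers $\alpha=\Theta(1)$.
\item The \emph{midgame} estimate uses the fact that few points lie near the optimal margin. It reaches through $\alpha=\Theta(1/N)$.
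\item The \emph{endgame} estimate covers all smaller $\alpha$. It uses a non-degeneracy property that we derive from the randomness of the data.
\end{enumerate}
We consider the infinite run with $\alpha_{\min}=0$. In stage $k$ we write $\alpha=\alpha_0\beta^k$. Let $\Delta_k$ be the value of $f_\alpha-\min f_\alpha$ at the start of that stage, and let $P_k$ be the infimum of $P$ over its iterates.

\subsection{Assumptions}\label{sec:assume}

The vectors $z_1,\ldots,z_N$ are independent, with $0<\|z_i\|\le1$. They need not be identically distributed. Write $z_i=e^{\zeta_i}a_i$ with $\|a_i\|=1$. We assume that, given $a_i$, the variable $\zeta_i$ has a density bounded by $\kappa_i(a_i)$, where
\[
\E[\kappa_i(a_i)]\le\kappa\qquad\text{for all }i.
\]
We enlarge $\kappa$ if necessary so that $\kappa\ge\max\{1,\lambda\}$, and put $A=\kappa/\lambda\ge1$. There are two main examples.
\begin{itemize}
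\item If $z_i$ has a bounded density $p$ in the unit ball, then $(a_i,\zeta_i)$ has density $p(e^\zeta a)e^{m\zeta}\le\sup p$. Hence we can take $\E[\kappa_i(a_i)]$ to be at most $\sup p$ times the area of the unit sphere. This includes the model of \cite{EHOS}.
\item Take any non-zero vectors in the unit ball, with any labels. Multiply each by an independent factor whose logarithm is uniform on $[-\tau,0]$. Then $\kappa=\max\{1,\lambda,1/\tau\}$ works in every dimension.
\end{itemize}

\begin{lemma}\label{lem:anti}
Fix $i$, and let $F:\R^m\to\R$ be a $\lambda$-strongly convex function determined by the points other than $z_i$. For $\theta\in[0,1]$, let $U(\theta)$ be the value of $u_i$ at the minimizer of $F+\theta u_i/N$. Then
\[
|U(\theta)-U(\theta')|\le\frac{|\theta-\theta'|}{\lambda N},
\qquad \Pr[\,|U(\theta)|\le r\,]\le3\kappa r
\]
for all fixed $\theta,\theta'$ and $r\ge0$. In particular, $\Pr[\,|u_i(v)|\le r\,]\le3\kappa r$ for every fixed $v$.
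\end{lemma}

\begin{proof}
Condition on $a_i$ and on the other points. Let $t(y)$ be the value of $a_i^Tw$ at the minimizer of $F(w)-y\,a_i^Tw$. By strong convexity, $t$ is non-decreasing and $(1/\lambda)$-Lipschitz. We have
\[
1-U(\theta)=e^{\zeta_i}\,t(\theta e^{\zeta_i}/N),
\]
which gives the first claim.

For the second we may assume $r<1/3$. Where $1-U(\theta)$ is positive, its logarithm grows with $\zeta_i$ at rate at least one. The values of $\zeta_i$ with $|U(\theta)|\le r$ thus lie in an interval of length $\log\frac{1+r}{1-r}\le3r$. This interval has conditional probability at most $3r\kappa_i(a_i)$, and we take expectations. The last claim is the case $\theta=0$, $F=\frac\lambda2\|\cdot-v\|^2$.
\end{proof}

We also use the stability of minimizers \cite{BE}. Deleting $j$ loss terms from $f$ or $f_\alpha$, while keeping the factor $1/N$, moves the minimizer by at most $j/(\lambda N)$. Indeed, the remaining function is $\lambda$-strongly convex and has a subgradient of norm at most $j/N$ at the old minimizer.

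\subsection{Opening}

\begin{lemma}\label{lem:open}
For every dataset, every stage terminates. The steps of a stage that are not long cost at most $C$ passes in total, and
\[
T_k\le C\Big(1+\frac{\Delta_k}{P_k}\Big)\le C\Big(1+\frac1{\lambda\alpha}\Big).
\]
\end{lemma}

\begin{proof}
Stage $0$ starts with $\cE(0)\le1\le\alpha_0$. Any later stage starts with $\cE\le4\alpha/\beta$, by Lemma~\ref{lem:close}. Thus $\Delta_k\le C\alpha$ by \eqref{eq:phi0}.

A guarded step that is not long has $D\ge\eta\alpha$ and $\bar\rho=1$. By Lemma~\ref{lem:line}(b), it costs at most six passes and lowers $f_\alpha$ by at least $c\alpha$. There are therefore at most $C$ such steps. A long step costs at most $6\bar\rho$ passes and lowers $f_\alpha$ by at least $c\bar\rho P_k$. So the long steps cost at most $C\Delta_k/P_k$ passes together. The closing step costs two passes, and $P_k\ge\lambda\alpha^2$ by \eqref{eq:P}.
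\end{proof}

\subsection{Midgame}

For small $\alpha$ we need to improve on $\Delta_k\le C\alpha$. Fix $\delta\in(0,1)$ and put
\[
L=\lceil\log(4/\delta)\rceil,\qquad r_0=\frac{L}{\lambda N},\qquad
G_\alpha=A\alpha\Big(\kappa\alpha+\frac LN\Big).
\]

\subsubsection{Points near the margin}

A bound uniform over all hyperplanes would introduce $m$ and $\log N$. Stability lets us count points near the one hyperplane that matters, although it depends on the data.

\begin{lemma}\label{lem:count}
With probability at least $1-\delta/2$,
\begin{equation}\label{eq:count}
\frac1N\#\{i:|\hu_i|\le r\}\le45\kappa(r+r_0)\qquad\text{for all }r\ge0 .
\end{equation}
When \eqref{eq:count} holds, $\Gamma(a)\le45\kappa(2a+r_0)$ for all $a>0$.
\end{lemma}

\begin{proof}
For an integer $j\ge1$, let $n_j=\#\{i:|\hu_i|\le j/(\lambda N)\}$. Fix a set $I$ of $j$ indices, and let $v$ minimize $f$ with these terms deleted. If all of $I$ is counted in $n_j$, then stability gives $|u_i(v)|\le2j/(\lambda N)$ for all $i\in I$. These points are independent of each other and of $v$. By Lemma~\ref{lem:anti},
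\[
\E\binom{n_j}{j}\le\binom Nj\Big(\frac{6Aj}{N}\Big)^j\le(6eA)^j .
\]
Since $\binom nj\ge(n/j)^j$ for $n\ge j$, and $6e^2<45$, Markov's inequality gives $\Pr[n_j>45Aj]\le e^{-j}$. The sum over $j\ge L$ is at most $2e^{-L}\le\delta/2$. Taking $j=\lfloor\lambda Nr\rfloor+L$ proves \eqref{eq:count}. The bound on $\Gamma$ follows from
\begin{equation}\label{eq:layer}
\min\{1,a^2/u^2\}=\int_0^1\mathbf 1_{|u|\le a/\sqrt t}\,dt .\qedhere
\end{equation}
\end{proof}

\subsubsection{The cost of reducing $\alpha$}

We show that the smoothing error is nearly constant around $\hw$. For use in the endgame we also treat truncations of this error. For $0<\varepsilon\le1$, let
\[
\chi_\varepsilon(u)=\min\{\varepsilon\alpha,\ \varphi_\alpha(u)-u_+\},\qquad
e_\varepsilon(w)=\frac1N\sum_i\chi_\varepsilon(u_i(w)).
\]
Then $e_1=f_\alpha-f$. The function $f_\alpha-e_\varepsilon$ has the form \eqref{eq:f}, with the hinge replaced by the convex loss $\max\{u_+,\varphi_\alpha(u)-\varepsilon\alpha\}$. Let $w_{\alpha,\varepsilon}$ be its minimizer. This point is used only in the analysis.

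\begin{lemma}\label{lem:warm}
Suppose \eqref{eq:count} holds. For every $w$, with $r=\|w-\hw\|$,
\begin{equation}\label{eq:e}
|e_\varepsilon(w)-e_\varepsilon(\hw)|\le C\kappa\varepsilon\alpha\,(r+\alpha/\varepsilon+r_0).
\end{equation}
There is also a constant $C_0\ge45$, depending only on $\beta$, such that in every stage $\Delta_k\le C_0G_\alpha$, and $\cE\le C_0G_\alpha$ at all iterates, at $w_\alpha$, and at every $w_{\alpha,\varepsilon}$.
\end{lemma}

\begin{proof}
In this proof constants depend only on $\beta$. We always have $|\chi_\varepsilon(u_i(w))-\chi_\varepsilon(\hu_i)|\le\varepsilon\alpha$. If $|\hu_i|>2r$, then \eqref{eq:phi1} also bounds this difference by $2\alpha^2r/\hu_i^2$. Hence the left side of \eqref{eq:e} is at most $4\varepsilon\alpha\,\Gamma(r+\alpha/\varepsilon)$, and Lemma~\ref{lem:count} gives \eqref{eq:e}.

For any $B\ge1$, we have $B\kappa\alpha r\le\lambda r^2/8+2B^2\kappa^2\alpha^2/\lambda$. Therefore
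\begin{equation}\label{eq:absorb}
B\kappa\alpha(r+\alpha+r_0)\le\tfrac14\cE(w)+3B^2G_\alpha .
\end{equation}
Lemmas~\ref{lem:close} and~\ref{lem:count} and \eqref{eq:absorb} show that a closing step at parameter $\alpha$ ends with $\cE\le CG_\alpha$. Since $G_{\alpha/\beta}\le G_\alpha/\beta^2$ and $\cE(0)\le1\le G_{\alpha_0}$, every stage starts with $\cE\le CG_\alpha$.

By \eqref{eq:e} and \eqref{eq:absorb}, $|e_\varepsilon(w)-e_\varepsilon(\hw)|\le\frac14\cE(w)+CG_\alpha$. The case $\varepsilon=1$ gives
\[
\tfrac34\cE(w)-CG_\alpha\le f_\alpha(w)-f_\alpha(\hw)\le\tfrac54\cE(w)+CG_\alpha .
\]
This bounds $\Delta_k$. It also bounds $\cE$ wherever $f_\alpha$ is at most its value at the start of the stage, which includes the iterates and $w_\alpha$. Finally, $w_{\alpha,\varepsilon}$ minimizes $f+e_1-e_\varepsilon$. Comparison with $\hw$ gives $\cE(w_{\alpha,\varepsilon})\le\frac12\cE(w_{\alpha,\varepsilon})+CG_\alpha$.
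\end{proof}

\subsubsection{Newton's method through the band $\alpha=\Theta(1/N)$}

Put $q=2C_0AL$.

\begin{lemma}\label{lem:mid}
Suppose \eqref{eq:count} holds. If $\kappa\alpha\ge L/N$, then $T_k\le CA^2$. Otherwise $C_0G_\alpha\le q\alpha/N$ and
\[
T_k\le C\big(1+q(\lambda N\alpha)^{-1/3}\big).
\]
\end{lemma}

\begin{proof}
In the first case $G_\alpha\le2A^2\lambda\alpha^2$, and in the second $G_\alpha\le2AL\alpha/N$. Insert $\Delta_k\le C_0G_\alpha$ and the corresponding bound from \eqref{eq:P} into Lemma~\ref{lem:open}.
\end{proof}

\subsubsection{When one Newton step suffices}

This is the only place where we use smoothness of a density.

\begin{lemma}\label{lem:one}
Suppose the $z_i$ are i.i.d.\ with a Lipschitz density $p$ on $\R^m$, supported in the unit ball. There is $c_0>0$, depending only on $\beta$, with the following property. If $\rho_0\le c_0A^{-4}$, then there is $M$, independent of $N$, such that with probability at least $1-\delta$ every stage with $M/N\le\alpha\le1/M$ consists of its closing step alone.
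\end{lemma}

\begin{proof}
Here $C$ depends only on $\beta$, while $C'$ may also depend on $p,\kappa,\lambda,\rho_0$. Take $M>\max\{2,L/\kappa,\lambda/\eta\}$ and a stage in the stated range. Put $\alpha'=\alpha/\beta$ and
\[
Y(v)=\nabla\widehat f_\alpha(v)-\nabla\widehat f_{\alpha'}(v)=\frac1N\sum_ib_i(v),\qquad
b_i(v)=\omega\Big(\frac{u_i(v)}\alpha\Big)z_i,
\]
where $\omega(t)=\varphi_1'(\beta t)-\varphi_1'(t)$. The function $\omega$ is odd, and $|\omega(t)|+|\omega'(t)|\le C\min\{1,t^{-2}\}$.

\emph{A sufficient condition.} Assume \eqref{eq:count}, and let $w$ be the starting point of the stage. By Lemma~\ref{lem:warm}, $w$ and $w_{\alpha'}$ lie in a ball of radius $r=CA\alpha$ about $\hw$. Since $r_0\le A\alpha$, every $v$ in this ball satisfies
\begin{equation}\label{eq:local}
\frac1N\sum_i\min\{1,\alpha^2/u_i(v)^2\}\le\Gamma(r+\alpha)\le C\kappa A\alpha .
\end{equation}
Hence $Y$ is $C\kappa A$-Lipschitz on the ball. Apply \eqref{eq:dual} to the preceding closing step. With \eqref{eq:local}, it gives $\xi\in\partial f_{\alpha'}(w)$ with $\|\xi\|\le C\rho_0^2\kappa A\alpha$. Also $\|w-w_{\alpha'}\|\le\|\xi\|/\lambda$. Thus $\xi'=\xi+Y(w)\in\partial f_\alpha(w)$ satisfies
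\[
\|\xi'\|\le\|Y(w_{\alpha'})\|+CA^4\rho_0^2\lambda\alpha .
\]
Choose $c_0$ so that the last term is at most $\rho_0\lambda\alpha/2$. Suppose that
\begin{equation}\label{eq:Y}
\|Y(w_{\alpha'})\|\le\rho_0\lambda\alpha/2 .
\end{equation}
By Lemma~\ref{lem:line}(a) and convexity of the $\ell^1$ norm, $\lambda\|d\|^2\le D\le\|\xi'\|\,\|d\|$. So $\rho\le\|d\|/\alpha\le\rho_0$ and $D\le\lambda\alpha^2<\eta\alpha$. The stage then closes at once.

\emph{The probability of \eqref{eq:Y}.} We first show that $\|\E[b_1(v)]\|\le C'\alpha^{3/2}$ for every fixed $v$. If $\|v\|\le1/2$, this follows from $u_1(v)\ge1/2$. Otherwise
\[
\E[b_1(v)]=\int\omega(s/\alpha)J(s)\,ds,\qquad
J(s)=\frac1{\|v\|}\int_{z^Tv=1-s}z\,p(z)\,dS(z).
\]
The function $J$ is bounded and Lipschitz, uniformly in $\|v\|\ge1/2$. So $\|J(s)-J(0)\|\le C'|s|^{1/2}$. Since $\omega$ is odd we may subtract $J(0)$ in the integral, and the bound follows.

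Now let $v$ minimize $f_{\alpha'}$ with the first two loss terms deleted. Stability gives $\|v-w_{\alpha'}\|\le2/(\lambda N)\le C'\alpha$. For $i=1,2$, put $\nu_i=\min\{1,\alpha^2/u_i(v)^2\}$. Then
\[
\|b_i(v)\|+\|b_i(w_{\alpha'})\|\le C'\nu_i,\qquad
\|b_i(v)-b_i(w_{\alpha'})\|\le\frac{C'\nu_i}{N\alpha}.
\]
The points $z_1,z_2$ are independent of each other and of $v$. By Lemma~\ref{lem:anti} and \eqref{eq:layer}, $\E[\nu_i\mid v]\le6\kappa\alpha$. It follows that
\[
\E\|b_1(w_{\alpha'})\|^2\le C'\alpha,\qquad
\E[b_1(w_{\alpha'})^Tb_2(w_{\alpha'})]\le C'(\alpha^3+\alpha/N).
\]
By exchangeability, $\E\|Y(w_{\alpha'})\|^2\le C'(\alpha^3+\alpha/N)$. Thus \eqref{eq:Y} fails with probability at most $C'(\alpha+1/(N\alpha))$. The sum over the stages in the stated range is at most $C'/M$, which is at most $\delta/2$ for large $M$. Lemma~\ref{lem:count} accounts for the other $\delta/2$.
\end{proof}

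\subsection{Endgame}

The bound of Lemma~\ref{lem:mid} grows as $N\alpha\to0$. For the remaining stages we use the deterministic quantities
\[
\gamma=\frac{(1-\sqrt\beta)\,\delta}{18A},\quad
h=\frac\gamma{\lambda N},\quad
K=\frac{q^2}\gamma,\quad
\varepsilon=K^{-1/6},\quad
r_\alpha=\sqrt{\frac{2q\alpha}{\lambda N}} .
\]
Call a stage \emph{late} if $\lambda N\alpha\le\gamma^2/(8q)$. Since $\gamma\le1\le A\le q$, a late stage satisfies
\begin{equation}\label{eq:late}
\kappa\alpha<L/N,\qquad 2r_\alpha\le h\le r_0,\qquad \alpha\le h,\qquad \alpha/\varepsilon\le r_0 .
\end{equation}
Let $S=\{i:\hu_i=0\}$ be the set of points on the optimal margin.

\begin{lemma}\label{lem:gap}
With probability at least $1-\delta/2$, all of the following hold.
\begin{enumerate}
\item[(a)] If $i\notin S$, then $|\hu_i|>h$.
\item[(b)] If $i\in S$, then $\cE(w)\ge\gamma|u_i(w)|/N$ for all $w$.
\item[(c)] In no late stage is there an $i$ with $\alpha/\varepsilon<|u_i(w_{\alpha,\varepsilon})|\le r_\alpha$.
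\end{enumerate}
\end{lemma}

\begin{proof}
For each $i$, apply Lemma~\ref{lem:anti} with $F$ equal to $f$ without its $i$th loss term. Except with probability $6\kappa hN=6A\gamma$, we have $|U(0)|>h$ and $|U(1)|>h$ for every $i$.

By optimality, $\hw$ minimizes $F+\theta u_i/N$ for some subgradient $\theta$ of the hinge at $\hu_i$. So $\hu_i=U(\theta)$. If $i\notin S$, then $\theta\in\{0,1\}$, which gives (a). If $i\in S$, then $U(\theta)=0$, and the Lipschitz bound on $U$ forces $\gamma<\theta<1-\gamma$. In that case
\[
f(w)=\Big[F(w)+\frac{\theta u_i(w)}N\Big]+\frac{u_i(w)_+-\theta u_i(w)}N
\ge f(\hw)+\frac{\gamma|u_i(w)|}N,
\]
which is (b).

For (c), take $F$ to be $f_\alpha-e_\varepsilon$ without its $i$th loss term. By \eqref{eq:phi0}, that loss agrees with the hinge for $|u|>\alpha/\varepsilon$. So if $|u_i(w_{\alpha,\varepsilon})|>\alpha/\varepsilon$, then $u_i(w_{\alpha,\varepsilon})$ equals $U(0)$ or $U(1)$. One stage therefore violates (c) with probability at most $6\kappa Nr_\alpha$. Over the late stages, $r_\alpha$ is at most $h/2$ and decreases by the factor $\sqrt\beta$ from each stage to the next. The total failure probability is at most
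\[
6A\gamma+\frac{3A\gamma}{1-\sqrt\beta}\le\frac\delta2 .\qedhere
\]
\end{proof}

Parts (a) and (b) alone lead to $T_k\le CK$. As $K$ grows at least like $1/\delta$, that would not give a finite expectation. Part (c) lowers the exponent of $K$ below one.

\begin{lemma}\label{lem:end}
If \eqref{eq:count} and the conclusions of Lemma~\ref{lem:gap} hold, then every late stage has $T_k\le CK^{5/6}\log(2K)$.
\end{lemma}

\begin{proof}
Put $G=q\alpha/N$ and $v=w_{\alpha,\varepsilon}$. By Lemmas~\ref{lem:warm} and~\ref{lem:mid}, $\Delta_k\le G$, and $\cE\le G$ at all iterates, at $w_\alpha$ and at $v$. All these points lie within $r_\alpha=\sqrt{2G/\lambda}$ of $\hw$. Note also that $\kappa\alpha r_0\le G$, and that $|S|\le q$ by \eqref{eq:count}. Let $w$ be any iterate.

\emph{A lower bound on $P$.} If $i\in S$, Lemma~\ref{lem:gap}(b) gives $\sigma_i(w)\le2q\alpha/\gamma$, so $\alpha^2/(2N\sigma_i(w))\ge G/(4K)$. If $i\notin S$, then $|u_i(w)|\ge h-r_\alpha\ge r_\alpha$, so $\lambda\sigma_i(w)^2\ge2G$. Hence
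\begin{equation}\label{eq:Plate}
P(w)\ge G/(4K).
\end{equation}
No guarded step lowers $f_\alpha$ by more than $G$. By Lemma~\ref{lem:line}(c), each long step therefore has $\bar\rho\le CK$ and costs at most $C\log(2K)$ passes. In view of Lemma~\ref{lem:open}, it remains to show that there are at most $CK^{5/6}$ long steps.

\emph{The point $v$ is nearly optimal.} Since $v$ minimizes $f_\alpha-e_\varepsilon$, \eqref{eq:e} and \eqref{eq:late} give
\begin{equation}\label{eq:near}
f_\alpha(v)-f_\alpha(w_\alpha)\le e_\varepsilon(v)-e_\varepsilon(w_\alpha)
\le C\varepsilon\kappa\alpha r_0\le C\varepsilon G .
\end{equation}

\emph{The point $v$ is close to $w$ in the Hessian norm at $w$.} We have
\[
\|v-w\|_H^2=\lambda\|v-w\|^2+\frac1N\sum_i\frac{\alpha^2\,(u_i(w)-u_i(v))^2}{2\sigma_i(w)^3}.
\]
The first term is at most $8G$. If $i\in S$, then $|u_i(v)|\le r_\alpha$, so $|u_i(v)|\le\alpha/\varepsilon$ by Lemma~\ref{lem:gap}(c). The $i$th summand is then at most $\alpha+\alpha/\varepsilon^2$. These indices contribute at most $2G/\varepsilon^2$.

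If $i\notin S$, then $\sigma_i(w)\ge|\hu_i|/2$, $|u_i(w)-u_i(v)|\le h$, and $\alpha\le h<|\hu_i|$. The $i$th summand is then at most $4\alpha h^2/\hu_i^2$. These indices contribute at most $4\alpha\Gamma(h)\le CG$. Altogether,
\begin{equation}\label{eq:Hnorm}
\|v-w\|_H\le C\sqrt G/\varepsilon .
\end{equation}

\emph{Counting the long steps.} Suppose first that $f_\alpha(w)\ge f_\alpha(v)+\varepsilon G$. By Lemma~\ref{lem:line}(a) and \eqref{eq:Hnorm},
\[
\varepsilon G\le D+C\sqrt{DG}/\varepsilon,
\]
so $D\ge c\varepsilon^4G$. By Lemma~\ref{lem:line}(c) and \eqref{eq:Plate}, a long step from $w$ lowers $f_\alpha$ by at least $c\varepsilon^2G/\sqrt K$. There are at most $C\sqrt K/\varepsilon^2$ long steps of this kind.

Once $f_\alpha(w)<f_\alpha(v)+\varepsilon G$, the remaining decrease is at most $C\varepsilon G$ by \eqref{eq:near}. Every long step lowers $f_\alpha$ by at least $cG/K$, so at most $C\varepsilon K$ further long steps occur. With $\varepsilon=K^{-1/6}$, both counts are $CK^{5/6}$.
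\end{proof}

\subsection{Summary of convergence results}

\begin{theorem}\label{thm:main}
Let the data satisfy the assumptions of Section~\ref{sec:assume}, with any $N,m\ge1$, $\lambda>0$ and $\mu\ge0$. Let $T^*=\sup_{k\ge0}T_k$ be the largest number of passes used in a stage of Algorithm~\ref{alg}. There is $C$, depending only on $\beta,\eta,c_1,\rho_0$, such that the following hold.
\begin{enumerate}
\item[(i)] For every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $T^*\le C(\kappa/\lambda)^3\delta^{-6/7}$. Moreover,
\[
\E[T^*]\le C(\kappa/\lambda)^3 .
\]
The same bounds hold for the largest number of Newton steps in a stage.
\item[(ii)] For $0<\alpha_{\min}\le\alpha_0$, the algorithm returns $w$ with $f(w)-\min f\le4\alpha_{\min}$. Its expected total number of passes is at most
\[
C(\kappa/\lambda)^3\big(1+\log(\alpha_0/\alpha_{\min})\big).
\]
\item[(iii)] Under the additional hypotheses of Lemma~\ref{lem:one}, for every $\delta\in(0,1)$ there is $M$, independent of $N$, such that with probability at least $1-\delta$ every stage with $M/N\le\alpha\le1/M$ takes exactly one Newton step and no line search.
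\end{enumerate}
\end{theorem}

\begin{proof}
The events of Lemmas~\ref{lem:count} and~\ref{lem:gap} hold together with probability at least $1-\delta$. A stage that is not late has $\lambda N\alpha>\gamma^2/(8q)$, and so $q(\lambda N\alpha)^{-1/3}\le2K^{2/3}$. On these events, Lemma~\ref{lem:mid} gives $T_k\le C(A^2+K^{2/3})$ for every such stage. Lemma~\ref{lem:end} covers the late stages. Since $K\le CA^3L^2/\delta$ and $5/6<6/7$,
\[
T^*\le C\big(A^2+K^{5/6}\log(2K)\big)\le CA^3\delta^{-6/7}.
\]
The algorithm does not depend on $\delta$. Integrating this quantile bound over $\delta\in(0,1)$ gives the bound on $\E[T^*]$, which proves (i).

For (ii), there are at most $2+\log(\alpha_0/\alpha_{\min})/\log(1/\beta)$ stages, and the accuracy follows from Lemma~\ref{lem:close}. Part (iii) is Lemma~\ref{lem:one}.
\end{proof}

\section{Conclusion}\label{sec:conc}

With a check on the relative length of the Newton step, the smoothing method for the $\ell^1$ SVM needs a bounded number of passes for each reduction of $\alpha$. The bound holds in expectation for the worst stage of the whole run, and it is uniform in the number of data points. This is the behaviour sought in \cite{EHOS}, obtained under a much weaker model of the data.

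The theorem has some limits. It does not apply to the test $D<\eta\alpha$ used alone, or to the active-set rules of \cite{EHOS}. It counts passes and Newton steps in exact arithmetic, and leaves out the work of solving the $m$-variable subproblems. It requires $\lambda>0$, as the algorithm of \cite{EHOS} does, although their midgame analysis also allows $\lambda=0$ when the density is positive on the margin. We have not tried to optimize the exponent of $\kappa/\lambda$, and we report no experiments. It would be useful to know whether the curvature of the expected loss can replace $\lambda$ in the bound when $\lambda$ tends to zero with $N$.

\end{document}
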